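# Sparse Feature Maps for the Intersection, χ², and Jensen-Shannon Kernels: Constructions and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cost of a linear solver is governed by the number of non-zero entries in its input. The homogeneous kernel map of Vedaldi and Zisserman linearizes additive kernels but is dense. The Maji-Berg encoding has two non-zero entries per histogram bin but needs a special regularizer. This work determines how sparse a feature map with uniform error ε can be when the standard regularizer is kept. We show that: (i) for the intersection kernel, the optimal component-wise map has $(1+o(1))\log_2(1/\varepsilon)$ non-zero entries per bin, so that asymptotically each entry buys exactly one bit of accuracy; (ii) for the χ² and Jensen-Shannon kernels the optimum is $\Theta(\log(1/\varepsilon))$, compared with the $O(\log^2(1/\varepsilon))$ guarantee of the homogeneous kernel map; and (iii) on histograms of mass at most one, the same lower bounds hold for arbitrary maps that mix the $D$ bins, provided that $\log D=o(\log(1/\varepsilon))$. The constructions need no training and their error bounds do not depend on $D$. The lower bounds place no limit on the feature dimension.

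**Index Terms**—Kernel methods, feature map, additive kernels, sparsity, lower bounds, multiwavelets.

## 1 INTRODUCTION

An explicit feature map replaces a non-linear kernel by an inner product, so that a kernel machine can be trained by a linear solver. This pays off when the feature vectors are short, or when they are long and mostly zero.

Both options have been used for the additive kernels that compare histograms. The homogeneous kernel map of Vedaldi and Zisserman [1] is short and dense, and its error bound does not depend on the number of bins. The encoding of Maji and Berg (MB) [2] approximates the intersection kernel arbitrarily well with two non-zero entries per bin, but the penalty $\mathbf w^\top\mathbf w$ must be replaced by a tridiagonal quadratic form. The comparison in [1, Sects. 6 and 9] rests on this trade-off, and raises a question: *how sparse can a feature map be if the solver is left unchanged?*

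We answer this question for the three kernels approximated in [1]: intersection, χ², and Jensen-Shannon (JS). For the intersection kernel we also find the leading constant.

**Related work.** Write $L=\log_2(1/\varepsilon)$. The analysis in [1] guarantees error ε with $O(L^2)$ components per bin for χ² and JS, and $O(L/\varepsilon)$ for the intersection kernel. Other dense maps are obtained by learning from data [3], from a rational series for χ² [4], by optimizing the frequencies [5], or by quantizing the spectrum [6]. The series in [4] converges geometrically at each point, but its ratio deteriorates as the range of the data grows.

The expansion of $\min\{x,y\}$ in nested hat functions is the Lévy-Ciesielski construction of Brownian motion [7]. Ding *et al.* [8] use expansions of this type as sparse kernel features. Our intersection map adapts this known idea, using unbalanced Haar functions [9] to make the error independent of the number of bins. Our χ² and JS maps start from Alpert's multiwavelets [10].

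Logarithmic lower bounds are known for related *exact* problems. Cheon and Shader [11] show that the Haar construction gives the sparsest orthogonal matrices having a row without zeros. Fredman [12] bounds the cost of maintaining partial sums. Our proof for the intersection kernel uses the random sign argument behind the graph covering lemma of Hansel [13] and of Katona and Szemerédi [14]. The main difficulty is to keep its constant when the inner products are only approximate.

**Contributions and overview.** Sect. 2 defines the problem and Sect. 3 gives the integral representations that we discretize. Sect. 4 constructs maps with $L+\log_2L+O(1)$ non-zero entries per bin for the intersection kernel, and $O(L)$ for χ² and JS. Sect. 5 gives matching lower bounds and characterizes the homogeneous kernels for which bounded sparsity suffices. The main results are the sharp lower bound for the intersection kernel (Theorem 3) and the construction for χ² and JS (Theorem 2). Sect. 6 compares the different encodings, and Sect. 8 contains the proofs.

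## 2 ADDITIVE KERNELS AND SPARSE MAPS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Kernels.** Let $\Delta_D=\{\mathbf x\in\mathbb R^D:\mathbf x\ge0,\ \|\mathbf x\|_1\le1\}$. A histogram is *normalized* if $\|\mathbf x\|_1=1$. We consider $K(\mathbf x,\mathbf y)=\sum_{l=1}^Dk(\mathbf x_l,\mathbf y_l)$, where $k(x,y)$ is

$$
\min\{x,y\},\qquad \frac{2xy}{x+y},\qquad\text{or}\qquad \frac x2\log_2\frac{x+y}x+\frac y2\log_2\frac{x+y}y .
$$

These are the intersection, χ², and JS kernels. Each vanishes when $xy=0$ and is homogeneous: $k(ax,ay)=a\,k(x,y)$ for $a>0$.

**Sparse maps.** A *feature map* is any function $\Psi=(\psi_j)_{j\in J}:\Delta_D\to\ell^2(J)$ with real components. The index set $J$ is arbitrary, and no regularity is assumed. The map is *$S$-sparse* if every $\Psi(\mathbf x)$ has at most $S$ non-zero entries. It has *error* ε if

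$$
|K(\mathbf x,\mathbf y)-\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle|\le\varepsilon\qquad\text{for all }\mathbf x,\mathbf y\in\Delta_D. \tag{1}
$$

**Component-wise maps.** Stacking an $s$-sparse scalar map over the bins gives an $sD$-sparse map. If the scalar map satisfies

$$
|k(x,y)-\langle\Psi(x),\Psi(y)\rangle|\le\varepsilon\,\frac{x+y}2, \tag{2}
$$

then (1) holds for every $D$. This is the dimension-independent guarantee of [1, Lemma 3].

## 3 INTEGRAL FORMS FOR FEATURE MAPS

The Fourier features of [1] extend over the whole logarithmic axis. We start from representations that are better suited to localization.

**Intersection kernel.** In $L^2(0,\infty)$ one has $\min\{x,y\}=\langle 1_{(0,x]},1_{(0,y]}\rangle$.

**χ² and JS kernels.** Let $\mathcal H=L^2((0,\infty),dt/t^2)$ and $f_x(t)=g(tx)$, where

$$
g(z)=\sqrt2\,ze^{-z}\quad(\chi^2),\qquad g(z)=\frac{1-e^{-z}}{\sqrt{2\ln2}}\quad(\text{JS}). \tag{3}
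$$

Then $k(x,y)=\langle f_x,f_y\rangle_{\mathcal H}$, and in particular $\|f_x\|^2=x$. For χ² this is a direct integration. For JS, both sides vanish on the axes and have mixed derivative $1/(2\ln2\,(x+y))$.

In both cases $g(0)=0$, the $i$-th Taylor coefficient of $g$ is at most $2^i/i!$ in modulus, and $g$ converges exponentially to a constant $g_\infty$. Thus $f_x$ is close to a polynomial up to a point that depends on $x$, and close to a constant afterwards.

## 4 SPARSE APPROXIMATED FEATURE MAPS

**Trees of intervals.** Fix $B>0$ and call the intervals $(2^{iB},2^{(i+1)B}]$, $i\in\mathbb Z$, *roots*. Split each node $Q=(\alpha,\beta]$ at its geometric midpoint $\xi=\sqrt{\alpha\beta}$ into children $Q^-=(\alpha,\xi]$ and $Q^+=(\xi,\beta]$. Repeat this to a prescribed depth.

**Folding.** Both constructions attach equally many coordinates to each root, and $\Psi(x)$ involves at most the three roots $i(x)-1,i(x),i(x)+1$. To make the dimension finite, roots whose indices agree modulo 8 share their coordinates. This is a discrete version of the periodicization in [1]. Folding preserves sparsity and norms. It also preserves $\langle\Psi(x),\Psi(y)\rangle$ whenever $|i(x)-i(y)|\le5$. In both constructions $\Psi(0)=0$.

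### 4.1 Intersection kernel

Let $s\ge4$ be an integer. Take $B=s$ and depth $s-2$, and let $i(x)$ index the root that contains $x$. The entries of $\Psi(x)$ that can be non-zero are:

- $(x-\alpha)/\sqrt{\beta-\alpha}$, for the root $(\alpha,\beta]$ containing $x$;
- $\sqrt{\beta-\alpha}$, for the preceding root $(\alpha,\beta]$;
- for each of the $s-2$ internal nodes $(\alpha,\beta]$ containing $x$, the hat function

$$
\sqrt{\frac{(\xi-\alpha)(\beta-\xi)}{\beta-\alpha}}\;\min\Big\{\frac{x-\alpha}{\xi-\alpha},\frac{\beta-x}{\beta-\xi}\Big\}.
$$

Each root has one coordinate for the first two kinds of entry, and one for each of its internal nodes.

**Theorem 1.** *After folding, this map is $s$-sparse, has dimension $2^{s+1}$, and satisfies (2) for the intersection kernel with $\varepsilon=(s+1)2^{-s}$. Hence $L+\log_2L+O(1)$ non-zero entries per bin suffice for every $D$.*

### 4.2 χ² and JS kernels

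Let $m\ge32$ be a power of two. Take $B=m$ and depth $\log_2m$, so that the leaves are the intervals $(2^i,2^{i+1}]$.

Let $T=T(x)$ be the power of two with $m/32\le Tx<m/16$, and let $i(x)$ index the root that contains $T$. With $g_m$ the Taylor polynomial of $g$ of degree $m-1$, put

$$
\tilde f_x(t)=g_m(tx)\,1_{t\le T}+g_\infty1_{t>T}. \tag{4}
$$

**Multiwavelets.** Let $V_Q\subset\mathcal H$ consist of the polynomials of degree less than $m$, restricted to $Q$. For an internal node, let $W_Q$ be the orthogonal complement of $V_Q$ in $V_{Q^-}\oplus V_{Q^+}$. It has dimension $m$.

The spaces $V_Q$ of the roots and $W_Q$ of the internal nodes are mutually orthogonal, and their closed span contains $\tilde f_x$. Moreover, $\tilde f_x\perp W_Q$ unless $T$ is interior to $Q$. Using arbitrary bases of these spaces would give $O(m\log m)$ non-zero entries. The following choice removes the logarithm.

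**Graded bases.** Let $W_Q^p$ consist of the elements of $W_Q$ whose polynomial piece on $Q^-$ is both divisible by $t^p$ and orthogonal on $Q^-$ to $1,t,\dots,t^{p-1}$. These subspaces are nested and have codimension at most $2p$. Hence $W_Q$ has an orthonormal basis $e_1,\dots,e_m$ with $e_i\in W_Q^p$ whenever $i>2p$. Fix such a basis for each internal node, and any orthonormal basis of $V_Q$ for each root.

The vector $\Psi(x)$ retains the following coefficients of $\tilde f_x$:

- all those in $V_Q$, for the three roots $i(x)-1,i(x),i(x)+1$;
- the first $2p_Q$ in $W_Q$ (all of them if $2p_Q\ge m$), for each internal node $Q$ with $T$ in its interior.

Here, with $C_1\ge1$ a sufficiently large absolute constant,

$$
p_Q=2+\Big\lceil\frac{C_1m}{1+d_Q}\Big\rceil,\qquad d_Q=|\log_2(T/\xi)|. \tag{5}
$$

**Theorem 2.** *After folding, this map is $Cm$-sparse, has dimension $8m^2$, and satisfies (2) for the χ² or JS kernel with $\varepsilon=Ce^{-m/32}$. Hence $O(L)$ non-zero entries per bin, out of $O(L^2)$ coordinates, suffice for every $D$.*

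## 5 LOWER BOUNDS ON SPARSITY

The next two theorems apply to all feature maps on $\Delta_D$, including learned maps and maps that combine the bins non-linearly.

**Theorem 3.** *Let $D\ge1$, $0<\varepsilon\le1/4$, and $\lambda=\log_2(DL)$. Every $S$-sparse feature map with error ε for the intersection kernel on $\Delta_D$ satisfies*

$$
\boxed{\,S\ \ge\ D\Big(L-C\sqrt{L\lambda}\,\log_2\big(2+L/\lambda\big)\Big).}
$$

*In particular, if $\varepsilon\to0$ and $\log D=o(L)$, the least possible sparsity is $(1+o(1))DL$.*

The idea of the proof is as follows. Increments of $\Psi$ over disjoint intervals are nearly orthogonal, yet each is correlated with the increment over a longer interval containing it. The longer increment is sparse, so many short increments share a large coordinate of the same sign. To remain orthogonal, they must have opposite signs in other coordinates, and each coordinate supplies at most one bit for this purpose.

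A direct use of this argument loses a constant factor, for two reasons. An increment involves the features of two points, and the error hides correlations between distant increments. We avoid both losses by grouping the features according to the size of their supports and averaging over the length of the increments.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $0<\varepsilon\le(2D)^{-C}$, every $S$-sparse feature map with error ε for the χ² or JS kernel on $\Delta_D$ satisfies $S\ge cDL$.*

Here the obstruction is analyticity. A feature that vanishes on half of a suitable grid is almost constant nearby, so a sparse map is locally close to a low dimensional one.

For component-wise maps, neither a relation between $D$ and ε nor the use of unnormalized histograms is needed.

**Corollary 5.** *Let $D\ge3$. Let $s$ be the least sparsity of a scalar map whose stacking has error at most ε on the normalized $D$-bin histograms. As $\varepsilon\to0$, uniformly in $D$, one has $s=(1+o(1))L$ for the intersection kernel and $s=\Theta(L)$ for χ² and JS.*

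**Other homogeneous kernels.** As in [1, Sect. 3], a real, positive definite, homogeneous kernel with continuous signature can be written as $k(x,y)=\sqrt{xy}\int(x/y)^{i\omega}d\mu(\omega)$, where μ is a finite symmetric measure.

**Proposition 6.** *Such a kernel is a pointwise limit on $(0,1)^2$ of kernels of $s$-sparse maps if, and only if, μ is supported on at most $s$ points.*

Thus bounded sparsity at every accuracy is possible only for kernels, such as Hellinger's, that already have an exact finite dimensional map.

## 6 COMPARISON WITH OTHER FEATURE MAPS

The table lists the number of non-zero entries per bin for component-wise maps.

| encoding | regularizer | intersection | χ² and JS |
|---|---|---|---|
| homogeneous kernel map [1] | standard | $O(L/\varepsilon)$ | $O(L^2)$ |
| MB [2] | tridiagonal | $2$ | – |
| Sect. 4 | standard | $L+\log_2L+O(1)$ | $O(L)$ |
| lower bound | standard | $(1-o(1))L$ | $\Omega(L)$ |

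**MB encoding.** Features $\Phi$ used with a positive definite penalty $\mathbf w^\top H\mathbf w$ are equivalent to the features $H^{-1/2}\Phi$ used with the standard penalty. If $\Phi$ is $s$-sparse and $H$ is block diagonal with blocks of size at most $b$, then $H^{-1/2}\Phi$ is $bs$-sparse. For the intersection kernel, Corollary 5 then gives $bs\ge(1-o(1))L$. Hence no component-wise encoding can match the constant sparsity of MB using a diagonal regularizer, or one with blocks of bounded size.

**Homogeneous kernel map.** The rates in [1] make the intersection kernel much more expensive than χ² and JS. When cost is measured in non-zero entries, all three kernels have the same order. The intersection map does use a longer weight vector, with $O(L/\varepsilon)$ coordinates per bin.

**Cost of encoding.** The intersection map is evaluated by one descent of a tree. The χ² and JS features are piecewise polynomials in $x$ of degree less than $m$. Once their coefficients are computed, direct evaluation takes $O(m^2)$ operations per bin. For these two kernels the saving is therefore in storage and in each subsequent inner product.

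## 7 SUMMARY

With the standard regularizer, logarithmically many non-zero entries per bin are necessary and sufficient for component-wise approximation of the intersection, χ², and JS kernels. For the intersection kernel, the best error with $s$ entries per bin is $2^{-(1+o(1))s}$. On $\Delta_D$, mixing the bins does not improve these rates when $\log D=o(L)$.

We do not determine the leading constants for χ² and JS, or the optimal sparsity of maps that mix the bins when $D$ is very large compared with $1/\varepsilon$. The optimality statements are asymptotic and worst-case. They make no claim about classification accuracy with the three or five components per bin used in the experiments of [1].

## 8 PROOFS

### 8.1 Upper bounds

*Proof of Theorem 1:* Each root carries $2^{s-2}$ coordinates, which gives the dimension.

Consider the normalized indicators of the roots, together with one Haar function for each internal node (of unit norm and mean zero, constant on each child, and positive on the left child). These form an orthonormal basis of the $L^2$ functions that are constant on the leaves. Let Π be the projection onto this space. Before folding, $\Psi(x)$ lists the coefficients of $\Pi1_{(a(x),x]}$, where $a(x)=2^{(i(x)-1)s}\le2^{-s}x$.

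For $x\le y$ it follows that

$$
\langle\Psi(x),\Psi(y)\rangle=\max\{x-a(y),0\}-\zeta .
$$

Here $\zeta=0$ unless $x$ and $y$ lie in the same leaf $(\alpha,\beta]$. In that case $\beta/\alpha=2^{4s2^{-s}}\le1+4s2^{-s}$, and

$$
0\le\zeta=\frac{(x-\alpha)(\beta-y)}{\beta-\alpha}\le\frac{\beta-\alpha}4\le s2^{-s}x .
$$

The error is therefore at most $2^{-s}(y+sx)\le(s+1)2^{-s}(x+y)/2$.

Folding affects only pairs with $y/x\ge2^{5s}$. For these, the exact and approximate kernels both lie in $[0,\sqrt{xy}]$, and $\sqrt{xy}\le2^{-5s/2}y$. So (2) still holds. □

*Proof of Theorem 2:* Each root carries $m^2$ coordinates, which gives the dimension.

*Step 1: truncation.* For $0\le z\le m/16$, the inequality $i!\ge(i/e)^i$ gives

$$
|g(z)-g_m(z)|\le\frac{16z}{m}\sum_{i\ge m}\frac{(m/8)^i}{i!}\le z2^{-m}.
$$

For $z\ge1$ one has $|g(z)-g_\infty|\le\sqrt2ze^{-z}$. Substituting $z=tx$ yields

$$
\|f_x-\tilde f_x\|\le Ce^{-m/32}\sqrt x. \tag{6}
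$$

*Step 2: decay of the coefficients.* For a polynomial $q(t)=\sum_{i<m}q_i(t/R)^i$, write $|q|_R=\sum_i|q_i|$. Let $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$ denote the norm and inner product of $\mathcal H$ restricted to an interval $I$. Then

$$
|q|_R\le C^m\sqrt R\,\|q\|_{(R/2,R]}. \tag{7}
$$

To see this, rescale to $R=1$ and expand $q$ in the orthonormal Legendre polynomials of $[1/2,1]$. By the three-term recurrence, their coefficient sums grow at most exponentially with the degree. Note also that $|g_m(\cdot\,x)|_T\le e^{2Tx}\le e^m$ and $T^{-1}\le x$.

Let $T$ be interior to $Q=(\alpha,\beta]$, let $p\ge2$, and let $\phi\in W_Q^p$ have unit norm. We claim that

$$
|\langle\tilde f_x,\phi\rangle|\le C^m\,2^{-(p-1/2)d_Q}\sqrt x. \tag{8}
$$

Suppose first that $T\le\xi$. Divisibility by $t^p$ and (7) give $|\phi(t)|\le C^m\sqrt\xi\,(t/\xi)^p$ on $Q^-$. Since φ is orthogonal to the constants on $Q$,

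$$
|\langle\tilde f_x,\phi\rangle|=\Big|\int_\alpha^T(g_m(tx)-g_\infty)\phi(t)\frac{dt}{t^2}\Big|\le C^m(T/\xi)^{p-1/2}\,T^{-1/2}.
$$

This gives (8).

Suppose next that $T>\xi$. On $Q^-$ the function φ annihilates the first $p$ monomials. Hence, for any polynomial $q$ of degree less than $m$ and any $R\ge\xi$,

$$
|\langle q,\phi\rangle_{Q^-}|\le|q|_R\,\|(t/R)^p\|_{(0,\xi]}\le|q|_R\,(\xi/R)^{p-1/2}R^{-1/2}. \tag{9}
$$

Taking $q=g_m(\cdot\,x)$ and $R=T$ bounds the contribution of $Q^-$ to (8).

For $Q^+$, let $q$ be the polynomial that equals φ there. Since $\phi\perp V_Q$, one has $\|\phi\|_{Q^+}^2=-\langle q,\phi\rangle_{Q^-}$. Applying (9) and (7) with $R=\beta$ gives

$$
\|\phi\|_{Q^+}\le C^m(\xi/\beta)^{p-1/2}\le C^m(\xi/T)^{p-1/2}.
$$

Since $\|\tilde f_x\|\le C\sqrt x$, the Cauchy-Schwarz inequality completes the proof of (8).

*Step 3: sparsity.* The internal nodes with $T$ in their interior form a chain of length at most $\log_2m$. On the $\log_2$ axis, their half-lengths are distinct numbers among $1,2,4,\dots$. The midpoints of two of them differ by at least the half-length of the smaller one.

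Among any $n\ge2$ of these nodes, the two largest therefore have midpoints at least $2^{n-2}$ apart. So the $n$-th smallest value of $d_Q$ is at least $2^{n-3}$, and $\sum_Q(1+d_Q)^{-1}\le5$. By (5), at most $3m+\sum_Q2p_Q\le Cm$ coefficients are retained.

*Step 4: error.* If $d_Q=0$, nothing is discarded from $W_Q$. Otherwise $d_Q\ge1$ and $(p_Q-\frac12)d_Q\ge C_1m/2$. The constant in (8) does not depend on $C_1$, so we can choose $C_1$ to make each discarded coefficient at these nodes at most $2^{-m}\sqrt x$. There are at most $m\log_2m$ of them.

Outside the three retained roots, $t\le2^{-m}T$ or $t\ge2^mT$. Since $|g(z)|\le C\min\{z,1\}$, the squared norm of $f_x$ there is at most $Cm2^{-m}x$. Together with (6), this shows that the function represented by $\Psi(x)$ is within $Ce^{-m/32}\sqrt x$ of $f_x$. Before folding, the kernel error is therefore at most $Ce^{-m/32}\sqrt{xy}$.

Folding affects only pairs whose ratio is at least $2^{5m-1}$. For these, both kernels have modulus at most $C\sqrt{xy}\le C2^{-m}(x+y)$. □

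### 8.2 Lower bound for the intersection kernel

The proofs of Theorems 3 and 4 use (1) only through the following consequence. Whenever $\sum_ia_i=\sum_nb_n=0$,

$$
\Big|\Big\langle\sum_ia_i\Psi(\mathbf x^i),\sum_nb_n\Psi(\mathbf y^n)\Big\rangle-\sum_{i,n}a_ib_nK(\mathbf x^i,\mathbf y^n)\Big|\le\varepsilon\|a\|_1\|b\|_1. \tag{10}
$$

The key lemma shows that every range of $w$ octaves of support sizes contributes almost $w$ non-zero entries to an average point.

**Lemma 7.** *Let $N=2^\nu$, and let Ψ be an $S$-sparse map on $\{0,\dots,N-1\}$, with $S\ge1$. Suppose that, for all $x\le x'$ and $y\le y'$,*

$$
\big|\langle\Psi(x')-\Psi(x),\Psi(y')-\Psi(y)\rangle-\operatorname{length}([x,x']\cap[y,y'])\big|\le1. \tag{11}
$$

*Let $P\ge64S$ be a power of two, and let $w,t$ be integers with $6\log_2P\le w\le P$ and $6w\le t\le\nu$. Put $A_j=\{x:\psi_j(x)\ne0\}$ and*

$$
\bar n=\frac1N\,\#\big\{(x,j):\ 2^{t-w}<|A_j|\le2^t,\ |\psi_j(x)|>2\big\}.
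$$

*Then $\bar n\ge w-7\log_2P-8w^2/t$.*

*Proof:* Set

$$
R=2^t,\qquad\rho=2^{t-w},\qquad r=R/P^4,\qquad\theta=P\sqrt\rho/R .
$$

Call a feature *wide* if $|A_j|>R$, *middle* if $\rho<|A_j|\le R$, and *narrow* otherwise. Since $\sum_j|A_j|\le SN$, there are at most $SN/R$ wide features and at most $SN/\rho$ middle ones. Cut $\{0,\dots,N-1\}$ into blocks of $r$ consecutive points.

Fix a power of two δ with

$$
R/\sqrt\rho\le\delta\le\rho. \tag{12}
$$

There are at least $(t-3w)/2\ge t/4$ choices. For each of them $\delta\ge\sqrt R$ and $\theta\delta\ge P$. For $0\le x<N-\delta$ define the slope vector

$$
h(x)=\frac{\Psi(x+\delta)-\Psi(x)}\delta .
$$

It has at most $2S$ non-zero entries.

*Step 1: large slopes are rare.* For every feature $j$ and every $M\ge\sqrt2/\delta$,

$$
\#\{x:|h_j(x)|\ge M\}\le2/M^2. \tag{13}
$$

Indeed, suppose that $n$ such points lie in one residue class modulo δ. Add their vectors $h(x)$ with signs that make the $j$-th entries positive. The intervals $[x,x+\delta]$ do not overlap, so (11) gives $(nM)^2\le n/\delta+n^2/\delta^2$. Hence $n\le2/(\delta M^2)$. Summing over the residue classes proves (13).

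Call $x$ *good* if:

- $x$ and $x+\delta$ lie in the same block;
- $|h_j(x)|\le P/\sqrt R$ for every wide $j$;
- $|h_j(x)|\le P/\sqrt\rho=2^w\theta$ for every middle $j$.

The first condition fails for a fraction $\delta/r\le P^42^{-w}\le P^{-2}$ of the points. By (13), each of the other two fails for a fraction at most $2S/P^2$. So at least $(1-1/P)N$ points are good.

*Step 2: anchors.* Fix a block, and let $u$ be the value of Ψ at its last point minus the value at its first point. Then $u$ has at most $2S$ non-zero entries and $\|u\|^2\le r$, so $\|u\|_1\le\sqrt{2Sr}$.

For a good $x$ in the block, (11) gives $\langle h(x),u\rangle\ge1-1/\delta\ge1/2$. Hence some $j$ in the support of $u$ satisfies

$$
h_j(x)^2\ge\frac1{8Sr}\ge\frac{8P^3}R. \tag{14}
$$

Choose one such $j$, and call the pair $(j,\operatorname{sign}h_j(x))$ the *anchor* of $x$. At most $4S$ anchors occur in a block.

*Step 3: random signs.* For good $x$, let $F(x)$ be the set of middle features with $|h_j(x)|>\theta$. Give each middle feature an independent uniform sign $\sigma_j$. Say that a good point $x$ *survives* if $\operatorname{sign}h_j(x)=\sigma_j$ for all $j\in F(x)$. This has probability $2^{-|F(x)|}$.

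Let $x$ and $y$ be survivors in the same block with the same anchor. We claim that either $|x-y|<\delta$, or $h_j(x)h_j(y)\ne0$ for some narrow $j$.

Suppose that neither holds, and consider the at most $2S\le P$ non-zero terms of $\sum_jh_j(x)h_j(y)$:

- the anchor contributes at least $8P^3/R$, by (14);
- a wide feature contributes at least $-P^2/R$;
- a middle feature in $F(x)\cap F(y)$ contributes a positive amount;
- any other middle feature contributes at least $-\theta P/\sqrt\rho=-P^2/R$.

Thus $\langle h(x),h(y)\rangle\ge7P^3/R$. On the other hand, (11) gives $\langle h(x),h(y)\rangle\le\delta^{-2}\le1/R$. This contradiction proves the claim.

A narrow feature has $h_j(y)\ne0$ for at most $2\rho$ points $y$. By the claim, a block contains at most $2\delta+4S\rho\le6S\rho$ survivors with any given anchor. It therefore contains at most $24S^2\rho\le P^2\rho$ survivors in total. Summing over the blocks and taking expectations gives

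$$
\sum_{x\text{ good}}2^{-|F(x)|}\le\frac Nr\,P^2\rho=NP^62^{-w}.
$$

By Jensen's inequality, the mean of $|F(x)|$ over the good points is at least $w-6\log_2P-1$. Since $w\le P$, it follows that

$$
\frac1N\sum_{x\text{ good}}|F(x)|\ge w-6\log_2P-2. \tag{15}
$$

*Step 4: from slopes to values.* Let $x$ be good and $j\in F(x)$, so that

$$
\theta\delta<|\psi_j(x+\delta)-\psi_j(x)|\le2^w\theta\delta .
$$

The pairs $(x,j)$ with $|\psi_j(x)|>2$ contribute at most $\bar n$ to (15). For every other pair, $\theta\delta\ge64$ implies that the point $y=x+\delta$ satisfies

$$
2<\theta\delta/2<|\psi_j(y)|\le2^{w+1}\theta\delta. \tag{16}
$$

The pair $(y,j)$ is then counted in $\bar n$, and it can satisfy (16) for at most $w+2$ powers of two δ. Averaging (15) over the choices in (12) gives

$$
\bar n\Big(1+\frac{4(w+2)}t\Big)\ge w-6\log_2P-2 .
$$

Hence $\bar n\ge w-6\log_2P-2-4w(w+2)/t$, which implies the lemma. □

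*Proof of Theorem 3:* We may assume that $S\le DL$. We may also assume that $L/\lambda$ exceeds a large absolute constant, since otherwise the bound is trivial for large $C$.

Let $P$ be the least power of two with $P\ge64DL$, and put

$$
w=\lceil\sqrt{L\lambda}\,\rceil,\qquad\nu=\lfloor L-\log_2(4D)\rfloor,\qquad N=2^\nu .
$$

Then $\log_2P\le8\lambda$ and $6\log_2P\le w\le P$.

Replace Ψ by $\mathbf z\mapsto\Psi(4\varepsilon\mathbf z)/\sqrt{4\varepsilon}$ on the grid $\{0,\dots,N-1\}^D$. The points $4\varepsilon\mathbf z$ lie in $\Delta_D$, and by homogeneity (10) now holds with error $1/4$. In particular, (11) holds on every axis-parallel line.

*Counting in one direction.* Call $j$ *local at $\mathbf z$ in direction $l$* if $|\psi_j(\mathbf z)|>2$ and $\psi_j$ is non-zero on at most a fraction $2^{-w}$ of the line through $\mathbf z$ in that direction.

Apply Lemma 7 on each line with $t=iw$, for $6\le i\le\lfloor\nu/w\rfloor-1$. The ranges of support sizes are disjoint, and all the features counted are local. For each $l$, the average number of local features at a grid point is therefore at least

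$$
\nu-7w-\frac{7L}w\log_2P-8w\ln\frac Lw\ \ge\ L-C\sqrt{L\lambda}\,\log_2(2+L/\lambda). \tag{17}
$$

*Different directions rarely share a feature.* Fix a grid plane parallel to two axes, and call its lines rows and columns. Since $K$ is additive, the alternating sum of its exact feature vectors over the four corners of a rectangle is zero. By (10), the corresponding sum for Ψ has norm at most 2.

Suppose that $j$ is local at $\mathbf z$ in both directions of the plane. Take a zero of $\psi_j$ in the row of $\mathbf z$ and another in its column. Because $|\psi_j(\mathbf z)|>2$, the feature is non-zero at the fourth corner of the resulting rectangle. Hence $\psi_j$ is non-zero on at least a fraction $1-2^{-w}$ of each of at least $(1-2^{-w})N$ rows.

This has two consequences. First, $\psi_j$ is non-zero on at least half of the plane, which can happen for at most $2S$ features. Second, $j$ can be local in the row direction on at most a fraction $2^{-w}$ of the plane. The average number of features that are local in two given directions is therefore at most $2S\,2^{-w}$.

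By inclusion-exclusion, $S$ is at least $D$ times the right side of (17), minus $D^2S\,2^{-w}$. This last quantity is at most $P^32^{-w}\le1$, and can be absorbed in the constant $C$. The final assertion of the theorem follows on combining this bound with Theorem 1. □

### 8.3 Lower bound for the χ² and JS kernels

**Lemma 8.** *Let $r\ge1$ and $x_i=1+i/(8r)$ for $0\le i\le r$. For either kernel in (3), $\|\sum_ia_if_{x_i}\|\ge C^{-r}\max_i|a_i|$.*

*Proof:* The function $\sum_ia_if_{x_i}$ is a fixed non-zero multiple of $tE(t)$ for χ², and of $E(t)$ for JS, where $E(t)=a_*+\sum_ia_ie^{-tx_i}$ for a suitable constant $a_*$. Its norm is therefore at least $c\|E\|_{L^2[1,r+3]}/(r+3)$.

Let τ denote the shift $t\mapsto t+1$. Applying $(\tau-1)\prod_{n\ne i}(\tau-e^{-x_n})$ to $E$ leaves

$$
a_ie^{-tx_i}(e^{-x_i}-1)\prod_{n\ne i}(e^{-x_i}-e^{-x_n}).
$$

The norm of this function in $L^2[1,2]$ is at most $2^{r+1}\|E\|_{L^2[1,r+3]}$. The product over $n$ has modulus at least $(8e^2r)^{-r}\,i!\,(r-i)!\ge C^{-r}$. Combining these estimates proves the lemma. □

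*Proof of Theorem 4:* We may assume that $S\le DL$. Rescaling by $2D$ gives a map on the cube $X=[1,9/8]^D$ with error $\eta=2D\varepsilon\le2^{-L/2}$.

Put $q=\lfloor L/24\rfloor$, so that $11^q\sqrt\eta\le3^{-q}$. Consider the product grid with nodes $1+i/(16q)$, $0\le i<2q$. Call a feature *frequent* if it is non-zero on more than half of this grid. At most $2S$ features are frequent.

*The other features are almost constant.* Let $j$ not be frequent, and fix a direction $l$. Some grid line in that direction contains $q$ zeros of $\psi_j$, at coordinates $y_1<\dots<y_q$. Let $\ell_1,\dots,\ell_q$ be their Lagrange polynomials. For $x\in[1,9/8]$ one has $\sum_i\ell_i(x)=1$ and

$$
\sum_i|\ell_i(x)|\le\sum_{i=1}^q\frac{(2q)^{q-1}}{(i-1)!\,(q-i)!}=\frac{(4q)^{q-1}}{(q-1)!}\le11^q .
$$

The map $z\mapsto f_z$ is holomorphic from $\operatorname{Re}z>0$ into the complexification of $\mathcal H$. On the circle $|z-1|=1/2$ one has $|x-y_i|/|z-y_i|\le1/3$. Hermite's remainder formula therefore gives

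$$
\Big\|f_x-\sum_i\ell_i(x)f_{y_i}\Big\|\le C3^{-q}.
$$

Form the same combination of the values of Ψ along the line. Its coefficients sum to zero, so the other bins contribute nothing to its exact norm. By (10), its norm is at most $C3^{-q}+(1+11^q)\sqrt\eta\le C3^{-q}$. Its $j$-th entry is the value of $\psi_j$ at coordinate $x$. Hence $|\psi_j|\le C3^{-q}$ on the whole segment of this line in $X$.

By additivity and (10), an increment of Ψ in direction $l$ differs by at most $4\sqrt\eta$ in norm from the parallel increment on this line. Consequently

$$
|\psi_j(\mathbf x)-\psi_j(\mathbf x')|\le C3^{-q} \tag{18}
$$

whenever $j$ is not frequent and $\mathbf x,\mathbf x'\in X$ differ in a single coordinate.

*Dimension count.* Let $r=\lfloor2S/D\rfloor+1$, and consider the $Dr>2S$ vectors

$$
v_{li}=\Psi\big(\mathbf 1+\tfrac i{8r}\mathbf e_l\big)-\Psi(\mathbf 1),\qquad1\le l\le D,\quad1\le i\le r .
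$$

Some combination $v=\sum a_{li}v_{li}$ with $\max|a_{li}|=1$ vanishes in all the frequent coordinates. By (18), $\|v\|\le CDr\sqrt S\,3^{-q}$.

The same combination of exact feature vectors has norm at least $C^{-r}$, by Lemma 8 applied in a bin where some $|a_{li}|=1$. By (10), the two norms differ by at most $2Dr\sqrt\eta$. Therefore

$$
C^{-r}\le C(DL)^{3/2}3^{-q}\le2^{-L/50},
$$

where the last inequality holds once $L$ is a sufficiently large multiple of $\log_2(2D)$. Hence $r\ge cL$. Since $S\ge D(r-1)/2$, the theorem follows. □

### 8.4 Proofs of the remaining statements

*Proof of Corollary 5:* The upper bounds are Theorems 1 and 2.

For the lower bounds, compare the normalized histograms $(x,1-x,0,\dots,0)$ and $(y,0,1-y,0,\dots,0)$. Their exact kernel is $k(x,y)$. Their approximate kernel is $\langle\Psi(x),\Psi(y)\rangle$ plus a function of $x$ alone and a function of $y$ alone. These two functions cancel in combinations whose coefficients sum to zero. So the scalar map satisfies (10) on $\Delta_1$, and the proofs of Theorems 3 and 4 apply with $D=1$. □

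*Proof of Proposition 6:* Suppose that μ is supported on at most $s$ points. Take suitable multiples of $\sqrt x\cos(\omega\ln x)$ and $\sqrt x\sin(\omega\ln x)$ for each pair of atoms $\pm\omega$, and of $\sqrt x$ for an atom at zero. This is an exact map with at most $s$ components.

Conversely, let $\Psi_n$ be $s$-sparse maps whose kernels converge to $k$. Enumerate the rationals in $(0,1)$ as $x_1,x_2,\dots$. Relabel the coordinates of each $\Psi_n$ so that $\Psi_n(x_i)$ is supported in $\{1,\dots,is\}$. A diagonal subsequence then converges at every $x_i$, and the limit Ψ is an exact $s$-sparse map on the rationals.

Choose a rational $x_*$ at which the support of Ψ has maximal size. Since $k$ is continuous, so is Ψ. At nearby rationals the support contains that of $\Psi(x_*)$, and by maximality it is the same. Thus any $s+1$ rationals $y_0,\dots,y_s$ near $x_*$ have linearly dependent images. Equivalently, some non-trivial sum $\sum_ba_b\sqrt{y_b}\,y_b^{i\omega}$ vanishes on the support of μ.

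Suppose that this support contained distinct points $\omega_0,\dots,\omega_s$. The functions $y^{i\omega_a}$ are linearly independent on every interval, so the rationals $y_b$ could be chosen to make the matrix $[y_b^{i\omega_a}]$ invertible. This is a contradiction. □
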